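# Static models of $K$-core attack near the Erdős–Rényi threshold: Exponential accuracy and near-optimality of cycle-tree layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cycle-tree packing replaces the collapse of a $K$-core by a static pattern with a few states per edge. We ask how far this idea can be pushed. We consider all local static models whose configurations are attack sets, up to $o(N)$ extra deletions, on every bounded-degree locally tree-like graph. For fixed $K\ge3$ we test them on Erdős–Rényi graphs whose mean degree decreases to the core threshold, where the true minimum attack density tends to zero. In this limit every model with $q$ half-edge states keeps a ground-state energy density of at least $e^{-O(q\ln q)}$, so no finite-state model is exact. The cycle-tree model with $H$ layers has $O(H)$ states and reaches $e^{-\Omega(H)}$, which is optimal up to the logarithm in the exponent. The conventional model with $T$ time steps cannot go below order $1/(T^3\ln T)$.

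**Key words:** $K$-core attack, tree packing, local constraint model, ground-state energy, random graph

## I. Introduction

Repeatedly discarding the vertices of degree less than $K$ from a graph leaves its $K$-core. The minimum attack problem asks how few vertices must be deleted so that this pruning consumes the whole graph. Whether a given set succeeds is a nonlocal question, and it has to be rewritten with local constraints before the cavity method can be applied.

The conventional rewriting records the pruning time of each vertex, up to a horizon $T$ [1,2]. For $K=2$ time can be dropped, because the problem is one of packing trees [3]. Zhou [4] extended the packing to $K\ge3$ with four coarse-grained states, and proposed the conversion of dynamics into static patterns as a general strategy. He observed that the ground-state energy of his model is too high and suggested adding further types of vertices. Zhou and Zhou [5] developed this into a model with $H$ layers. Their replica-symmetric calculation on regular random graphs converges much faster in $H$ than the conventional one does in $T$.

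These works leave open how large the advantage of layers is, and whether a better pattern could be exact with finitely many states, as happens for $K=2$. We know of no earlier bound on the accuracy attainable by arbitrary static models of this problem.

Here we answer both questions for Erdős–Rényi graphs near the core threshold. An accuracy $\varepsilon$ is reached with $O(\ln\frac1\varepsilon)$ layers, whereas the time horizon must grow as a power of $1/\varepsilon$. Every static model that is valid on locally tree-like graphs needs $\Omega(\ln\frac1\varepsilon/\ln\ln\frac1\varepsilon)$ states.

Several ingredients come from earlier work. The role of the vertices of degree exactly $K$ (the corona) and the slow pruning near the threshold are well known [6,7]. Sato [8] studied the loss of one random edge from a near-critical core. Gao and Molloy [9] bounded the number of deletions on which a pruned vertex depends, which is close in spirit to our path count. Our layers are assigned as in heavy-path decompositions and Strahler numberings [10,11]. We also use the sparsity of small sets to bound attack sizes [12], and cutting and regluing of labelled graphs, a standard device in local certification [13]. The main new step is a procedure that eliminates the states of an arbitrary model from the core (Sec. IV).

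## II. Minimum attack set and static models

An *attack set* is a vertex set whose deletion leaves no $K$-core. We fix $K\ge3$. The letter $C$ denotes positive constants that depend only on $K$ and may change from line to line.

A *static model* has a set of $q$ states with an involution $a\mapsto\bar a$. It also has two families of multisets of states, the allowed *stars* of empty vertices and of occupied vertices. A *packing* of a graph declares each vertex empty or occupied and gives each half-edge a state. The two halves of an edge must carry conjugate states $a,\bar a$, and the states around each vertex must form an allowed star. The *energy density* is the fraction of empty vertices. The number $q$ is the dimension of a belief-propagation message.

The model is *valid* if the following holds for every sequence of bounded-degree graphs with $N\to\infty$ vertices and $o(N)$ cycles of each fixed length. In any packings of these graphs, the empty vertices together with $o(N)$ further vertices form attack sets. This is the guarantee that cycle-tree packing provides.

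In the *$H$-layer cycle-tree model*, each occupied vertex lies in one of the layers $1,\dots,H$. It may point to one neighbor in its own layer, and no edge carries two arrows. At most $K-1$ of its neighbors may lie in the same or a higher layer without pointing to it. We omit the normalizing rules of Refs. [4,5] concerning roots and lowest possible layers. For $H=1$ the ground-state energy is that of Ref. [4], because a vertex without an arrow can always be made to point to an occupied neighbor that does not point to it.

This model can be written with $q=4H+1$ states. Regard the empty vertices as layer $0$. For each $h\ge1$, one conjugate pair marks an arrow in layer $h$. Another pair marks an edge with one end below layer $h$ and the other at or above it. One self-conjugate state marks the remaining edges.

Let $\pi(\lambda)=\Pr[\mathrm{Poisson}(\lambda)\ge K-1]$. The $K$-core of the Erdős–Rényi graph $G(N,c/N)$ appears at $c_K=\min_\lambda\lambda/\pi(\lambda)$ [14]. The ratio $\pi(\lambda)/(\lambda\pi'(\lambda))$ is a power series with positive coefficients. Hence the minimum is attained at a unique point $\lambda_K$ and is nondegenerate, and

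$$\lambda\pi'(\lambda)<\pi(\lambda)\qquad(\lambda>\lambda_K).\tag{1}$$

**Theorem.** *For each $K\ge3$ there are constants $A,\gamma>0$ with the following property. Fix $c\in(c_K,c_K+1]$ and integers $q,T\ge2$ and $H\ge1$. Then, with high probability as $N\to\infty$, the graph $G(N,c/N)$ satisfies:*

*(a) Every packing of every valid static model with at most $q$ states has energy density at least $q^{-Aq}$.*

*(b) The $H$-layer cycle-tree model has a packing of energy density at most $c-c_K+Ae^{-\gamma H}$.*

*(c) Every attack set that empties the graph within $T$ parallel pruning steps has at least $\gamma N/(T^3\ln T)$ vertices.*

At $c=c_K+\varepsilon$ the minimum attack set has at most $\varepsilon N$ vertices, since deleting this many at random takes the graph below the threshold. By (a), every fixed valid model therefore overestimates the minimum by an unbounded factor as $\varepsilon\to0$. The cost of reaching energy density $2\varepsilon$ at this mean degree is as follows.

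| Model | Cost |
|---|---|
| Time steps | $T=\Omega\big((\varepsilon\ln\frac1\varepsilon)^{-1/3}\big)$ steps are necessary |
| Cycle-tree layers | $q=O(\ln\frac1\varepsilon)$ states suffice |
| Any valid static model | $q=\Omega(\ln\frac1\varepsilon/\ln\ln\frac1\varepsilon)$ states are necessary |

## III. Cycle-tree packing near the threshold

We prove part (b). Let $\varepsilon>0$ be small and put $c'=c_K-\varepsilon$. Declare a fixed fraction $1-c'/c\le c-c_K+\varepsilon$ of the vertices empty. The rest form an Erdős–Rényi graph of asymptotic mean degree $c'$. Prune it in parallel, and let $t(v)$ be the step at which $v$ leaves.

### A. From paths to layers

Fix a horizon $T$ and consider only the vertices with $t(v)\le T+1$. Call a path *increasing* if $t$ strictly increases along it. Let $n(v)$ count the increasing paths that start at $v$, including the trivial one. Then

$$n(v)=1+\sum_{u\sim v,\ t(u)>t(v)}n(u).\tag{2}$$

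Occupy $v$ if $t(v)\le T+1$ and $n(v)<2^H$, and put it in layer $H-\lfloor\log_2n(v)\rfloor$.

By (2), no later neighbor of $v$ is in a lower occupied layer, and at most one is in the same layer. Let $v$ point to that one, if it exists. Every earlier neighbor of $v$ is then empty, or in a lower layer, or pointing to $v$. At most $K-1$ neighbors are not earlier than $v$, so this is an $H$-layer packing.

It remains to show that $n(v)$ is typically polynomial in $1/\varepsilon$, although the pruning itself takes polynomially many steps.

### B. Counting paths

The graph converges locally to the Galton–Watson tree with Poisson$(c')$ offspring. On this tree, let $\tau(v)$ be the pruning time of $v$ when its parent is never removed. Thus $\tau(v)>t$ exactly when at least $K-1$ children have $\tau>t-1$. The probabilities $y_t=\Pr[\tau>t]$ satisfy $y_0=1$ and $y_t=\pi(c'y_{t-1})$. Put $f_t=y_{t-1}-y_t$, and let $T$ be the first time with $y_T\le\varepsilon$.

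Nondegeneracy of the minimum gives $1-c_K\pi(\lambda)/\lambda\asymp(\lambda-\lambda_K)^2$ on $(0,c_K]$. It follows that

$$f_t\asymp y_{t-1}g_t^2,\qquad g_t=\sqrt\varepsilon+|y_{t-1}-\lambda_K/c'|\le2.\tag{3}$$

While $y_{t-1}\ge\lambda_K/(2c')$, each step with $g_t\in[g,2g]$ lowers $y$ by at least $g^2/C$. These steps start in an interval of length $4g$, so there are at most $C/g$ of them. After this phase $y_t$ decays geometrically. Summing over dyadic values of $g$ gives

$$\sum_{t\le T}g_t\le C\ln(1/\varepsilon).\tag{4}$$

Let $z_t$ be the expected number of downward paths from a vertex along which $\tau$ starts at $t$ and strictly decreases. Put $M_t=1+c'\sum_{s\le t}z_s$. If a vertex leaves before its parent, its true pruning time equals $\tau$. So $M_T$ bounds the expected number of increasing paths that end at the root.

Give a vertex one extra child with time $s<t$. The probability that the vertex has $\tau=t$ is then $f_t$ if $s\le t-2$, and $f_t+\pi'(c'y_{t-2})$ if $s=t-1$. The children form a Poisson process, so the Mecke formula gives $z_1=f_1$ and

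$$z_t=f_tM_{t-1}+c'\pi'(c'y_{t-2})\,z_{t-1}.$$

By the mean value theorem, $f_t=c'\pi'(\xi)f_{t-1}$ for some $\xi\in[c'y_{t-1},c'y_{t-2}]$. Since $\pi'(\lambda)=e^{-\lambda}\lambda^{K-2}/(K-2)!$, the ratios $u_t=z_t/f_t$ satisfy

$$u_t\le M_{t-1}+r_tu_{t-1},\qquad r_t=(y_{t-2}/y_{t-1})^{K-2}.$$

Set $V_t=M_t+g_tu_t$. Using $f_t\le Cg_t^2$, we get

$$V_t=M_{t-1}+(c'f_t+g_t)u_t\le e^{Cg_t}\,r_t\,\max(1,g_t/g_{t-1})\,V_{t-1}.$$

Multiply over $2\le t\le T$. The first factors are controlled by (4). The factors $r_t$ telescope to at most $\varepsilon^{-(K-2)}$. The sequence $g_t$ first decreases and then increases, so the last factors multiply to at most $2/\sqrt\varepsilon$. Hence $M_T\le\varepsilon^{-C}$.

By the mass-transport principle [15], the expected number of increasing paths that start at the root is also at most $\varepsilon^{-C}$. With this constant $C$, choose $\varepsilon=2^{-H/(C+1)}$. Then $\Pr[n\ge2^H]\le\varepsilon$, and $\Pr[t>T+1]\le y_{T+1}\le\varepsilon$. Both events are determined within a fixed distance of the root. The energy density is therefore at most $c-c_K+3\varepsilon+o(1)$ with high probability. This proves (b) for large $H$, and increasing $A$ covers the remaining values. ∎

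## IV. Marginal cycles and elimination of states

### A. Which models are valid

In a graph of minimum degree at least $K$, a *marginal cycle* is a cycle whose vertices all have degree exactly $K$. Loops and double edges count as cycles. In Ref. [4] such cycles are the rare exceptions that must be broken by hand. They turn out to characterize validity.

**Lemma 1.** *A static model is valid if and only if, in every packing of every finite multigraph, each nonempty occupied subgraph of minimum degree at least $K$ has a marginal cycle.*

*Proof.* Suppose the condition holds. Delete one vertex of a marginal cycle of the occupied $K$-core, prune, and repeat. Each chosen cycle disappears entirely, so the chosen cycles are vertex-disjoint. For every fixed $g$, only $o(N)$ of them have length at most $g$, and at most $N/g$ are longer. Thus $o(N)$ deletions suffice.

Conversely, suppose that a packed multigraph has an occupied subgraph $F$ that violates the condition. Passing to a finite cover, we may assume that the multigraph is simple. Let $F$ have $m$ vertices. Take a random $n$-fold lift, in which each vertex is replaced by $n$ copies and each edge by an independent uniform matching. The lift inherits the packing and has a bounded expected number of cycles of each length. In the lift $F_n$ of $F$, the vertices of degree $K$ form trees of size at most $m$.

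Put $\eta=1/(4m^2)$. For $y\le n/6$, the probability that some $y$ vertices of $F_n$ span at least $(1+\eta)y$ edges is at most

$$(emn/y)^y(2ey/n)^{(1+\eta)y}.$$

For a small $\delta>0$, the sum over $1\le y\le\delta n$ tends to zero. We may therefore assume that no such set exists.

Let $\Gamma$ be an attack set of $F_n$ with $m|\Gamma|<\delta n/2$. Start a set $Y$ from $\Gamma$ and the trees that meet it. Repeatedly add a vertex with fewer than $K$ neighbors outside $Y$, together with its whole tree if it has degree $K$. Stop when $|Y|\ge\delta n/2$. Let $r$ be the number of added vertices of degree above $K$.

Each of these $r$ vertices brings at least two edges into $Y$. Each added tree brings at least as many edges as vertices. So $Y$ spans at least $|Y|-m|\Gamma|+r$ edges, which gives $r\le\eta|Y|+m|\Gamma|$. Each added tree is adjacent to a vertex of $Y$ of degree above $K$, so $|Y|\le2m^2(r+|\Gamma|)$. Together these give $|Y|\le4m^2(m+1)|\Gamma|$. Every attack set of $F_n$ thus has size $\Omega(n)$, and the model is not valid. ∎

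The $H$-layer model passes this test. In the lowest layer of a subgraph of minimum degree at least $K$, a vertex of degree $d$ receives at least $d-K+1$ arrows and sends at most one. So all these vertices have degree $K$, and their arrows form cycles.

There are also valid models of a quite different kind. Let every edge split $2K-1$ units of load between its ends, and let an occupied vertex carry at most $K^2-1$ units. Suppose that an occupied subgraph violates the condition of Lemma 1. Let it have $n_0$ vertices of degree $K$ and $n_1$ others, of total degree $d_1$. Then $d_1>(K-2)n_0$ and $d_1\ge(K+1)n_1$. Its total load $(2K-1)(Kn_0+d_1)/2$ then exceeds $(K^2-1)(n_0+n_1)$, which is impossible. For $K=3$ this six-state model allows occupied subgraphs of mean degree $16/5$, while one cycle-tree layer allows at most $3$. A proof of (a) therefore cannot assume that the states describe layers or times.

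### B. Weights on the states

Fix a packing of a finite graph by a valid model, and an integer $\Delta>K$. A *pinned core* $(R,P)$ consists of an occupied subgraph $R$ and a set $P$ of vertices, called *pins*. We require that:

- $R$ has no isolated vertices and has maximum degree at most $\Delta$;
- every unpinned vertex of $R$ has degree at least $K$;
- the unpinned vertices of degree exactly $K$ induce a forest.

The trees of this forest are the *clusters*. The other unpinned vertices of $R$ are *heavy*.

Split every heavy or pinned vertex into leaves, one for each of its half-edges. Then $R$ falls apart into trees, which we call *links*. A link is either a single edge or a cluster with all its incident edges. It is *open* if one of its leaves comes from a pin, and *closed* otherwise. At most $\Delta|P|$ links are open.

Let $\Sigma_R$ be the set of states that occur on $R$. Call a multiset *admissible* if it is contained in the star, within $R$, of an unpinned vertex. We write $w(S)=\sum_{a\in S}w_a$.

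**Lemma 2.** *Suppose that $R$ is nonempty and every state of $\Sigma_R$ occurs in a closed link. Then there is a nonzero function $w$ on $\Sigma_R$ such that*

$$w(S)\ge0\quad\text{for admissible }S\text{ with }|S|>K,\tag{5}$$

$$\sum_{b\in S-a}w_{\bar b}\le w_a\quad\text{for admissible }S\text{ with }|S|=K\text{ and }a\in S,\tag{6}$$

$$w_a+w_{\bar a}\le0\quad\text{for all }a\in\Sigma_R.\tag{7}$$

*Proof.* First, any finite multigraph $F$ with admissible stars and conjugate states on its edges is an occupied subgraph of a packed multigraph. To see this, take $|V(F)|$ copies of the packed graph, cut all their edges, and assemble $F$ on distinct vertices. Among the unused half-edges, $a$ and $\bar a$ are equally frequent, and each self-conjugate state occurs an even number of times. So these half-edges can be paired up.

Let $\Sigma_h$ be the set of states at heavy vertices. It is nonempty because a closed link exists. A *bridge* is any finite labelled tree with at least one edge, whose internal vertices have admissible stars of size $K$ and whose leaves have states in $\Sigma_h$. Every closed link is a bridge. In $\mathbb R^{\Sigma_h}$, let $\mathcal B$ be the convex cone generated by the leaf counts of bridges. Let $\mathcal S$ be the convex cone generated by the admissible stars of size above $K$.

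These cones meet only at zero. Otherwise, since the generators are integer vectors, some nonempty collection of such stars would have the same state counts as the leaves of some collection of bridges. Gluing them would give a multigraph of minimum degree at least $K$ with no marginal cycle, contrary to Lemma 1.

It follows that the convex cone $\mathcal S-\mathcal B$ does not contain the negative of a generator of $\mathcal S$, and so it lies in a half-space. Thus some $\alpha\ne0$ is nonnegative on $\mathcal S$ and nonpositive on $\mathcal B$.

Define an *$a$-branch* recursively as a finite tree with one dangling half-edge of state $a$. It is either a leaf, if $a\in\Sigma_h$, or a vertex with an admissible star $S\ni a$ of size $K$ that has a $\bar b$-branch attached at each $b\in S-a$. Let $w_a$ be the supremum, over all $a$-branches, of the sum of $\alpha$ over the leaves.

By hypothesis, branches exist for every state of $\Sigma_R$. An $a$-branch and an $\bar a$-branch join into a bridge, so $w$ is finite and (7) holds. The recursion gives (6). On $\Sigma_h$ we have $w\ge\alpha$, which gives (5).

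Finally, $w=0$ would imply $\alpha\le0$. Every state of $\Sigma_h$ lies in a star with $\alpha(S)\ge0$, so this would force $\alpha=0$. ∎

### C. Removing states

A *strike* of size $n$ chooses $n$ vertices of $R$ and deletes each of them, together with its whole cluster if it belongs to one. One chosen vertex is enough to delete all the edges of a given link. A *successor* is any pinned core $(R',P')$ such that $P'\supseteq P$ and $R'$ is a subgraph of what the strike leaves. Put $\Lambda=(K+1)\Delta$.

**Lemma 3.** *For every nonempty pinned core $(R,P)$ there are an integer $j\ge1$ and a strike of size at most $\Lambda^{3j}|P|$ with the following property. Every successor $(R',P')$ has a strike of size at most $\Lambda^{3j}|P'|$ after which at least $j$ states of $\Sigma_R$ no longer occur.*

*Proof.* If some state occurs only in open links, strike these links and take $j=1$. No second strike is needed.

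Otherwise take $w$ from Lemma 2, scaled so that $\max|w_a|=1$. Let $i\ge1$ be the least integer for which no $|w_a|$ lies in $(\Lambda^{-i-1},\Lambda^{-i}]$, and put $\theta=\Lambda^{-i-1}$. Each state is then either *small*, with $|w_a|\le\theta$, or *large*, with $|w_a|>\Lambda\theta$. Let $j$ be the number of large states. The choice of $i$ gives $j\ge i$.

For a link $J$, let $\sigma(J)$ be minus the sum of $w$ over its leaves. For a half-edge $e$ of $J$ with state $a$, let $W_e$ be the sum of $w$ over the leaves on its side of the edge. Induction with (6) gives $W_e\le w_a$. If $\bar e$ is the opposite half-edge, then

$$\sigma(J)=(w_a-W_e)+(w_{\bar a}-W_{\bar e})+(-w_a-w_{\bar a}).\tag{8}$$

All three terms are nonnegative, so each is at most $\sigma(J)$.

Write $S_v$ for the star of $v$ in $R$. Every half-edge at a heavy vertex is a leaf of exactly one link. In the following sum these half-edges cancel and only those at pins remain:

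$$\sum_{v\text{ heavy}}w(S_v)+\sum_J\sigma(J)\le\Delta|P|.\tag{9}$$

All terms on the left are nonnegative. Strike the open links, and every heavy vertex and link whose term in (9) exceeds $\theta$. The size of this strike is at most $\Delta|P|(1+1/\theta)\le\Lambda^{3j}|P|$.

We claim that a vertex $v$ that is still heavy in a successor carries only small states. Since $v$ was not struck, $w(S_v)\le\theta$. Let $a\in S_v$.

- If $|S_v|\ge K+2$, then (5) applied to $S_v-a$ gives $w_a\le\theta$.
- If $|S_v|=K+1$, then $v$ has lost no edge, so none of its links was struck. By (8), $w_b\ge-w_{\bar b}-\theta$ for all $b\in S_v$. By (6) and (7) applied to $S_v-a$, we have $\sum_{b\in S_v-a}w_{\bar b}\le0$. Hence $w(S_v-a)\ge-K\theta$ and $w_a\le(K+1)\theta$.

Since $w(S_v)\ge0$ and $|S_v|\le\Delta$, it follows that $|w_a|\le\Lambda\theta$. So $a$ is small, as claimed.

Inequalities (5)–(7) remain true in the successor. Strike it by the same rule, with the same $w$ and $\theta$. Every surviving edge lies in a closed link of the successor with $\sigma\le\theta$. The leaves of this link have small states, by the claim.

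We now work inward from the leaves. Let $e$ be a half-edge of state $a$ at an internal vertex. Suppose that the far halves of the other $K-1$ edges at this vertex have small states. By (8), each of them has $|W|\le2\theta$. Their values of $W$ add up to $W_e$, so $|w_a|\le(2K-1)\theta\le\Lambda\theta$, and $a$ is small. By induction no large state survives. ∎

## V. Lower bounds on the random core

Lemma 3 removes every state after at most $2q$ strikes. We now show that the random core survives that many strikes, if we add pins in a suitable way.

We use the following known facts about the $K$-core $\mathcal K$ of $G(N,c/N)$ [14,16,17]. Given its vertex set and degrees, it is a uniformly random simple graph. For $d\ge K$ it has $(\Pr[\mathrm{Poisson}(\lambda)=d]+o(1))N$ vertices of degree $d$ with high probability, where $\lambda>\lambda_K$ is the largest root of $\lambda=c\pi(\lambda)$. Since $\sum_vd_v^2=O(N)$, a uniform pairing of the half-edges is simple with probability bounded away from zero [18]. We may therefore work with a uniform pairing.

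The *corona* is the subgraph induced by the vertices of degree $K$ in $\mathcal K$. These vertices carry an asymptotic fraction

$$p=\frac{\lambda\pi'(\lambda)}{(K-1)\pi(\lambda)}<\frac1{K-1}\tag{10}$$

of the half-edges, where the inequality is (1). Call the other vertices and their half-edges *high*. There are at least $N/C$ high half-edges.

### A. Stabilizing the core with pins

The corona converges locally to a branching process with Binomial$(K,p)$ offspring at the root and Binomial$(K-1,p)$ offspring elsewhere. By (10) it is dominated by the critical process. Its size is therefore at least $n$ with probability at most $Cn^{-1/2}$, uniformly in $c$.

Fix an integer $B\ge3$ and define the scales $L_k=B^{2q+1-k}$ for $0\le k\le2q$. We choose nested sets of pins $P_0\subseteq P_1\subseteq\cdots$ by looking only at the corona. The components of the corona minus $P_k$ are the *pieces* of level $k$.

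First pin all components that contain a cycle; they have $o(N)$ vertices in total. A tree with $n>L$ vertices can be cut into parts of size at most $L$ by removing at most $n/L$ vertices. Apply this with $L=L_0,L_1,\dots$ in turn, each time to the current pieces larger than $L$. With high probability the tail bound gives

$$|P_k|\le CL_k^{-3/2}N,\qquad\sum_{\text{pieces }U\text{ of level }k}|U|^2\le CL_k^{1/2}N.\tag{11}$$

For a set $Z$ of edges, let $R_k(Z)$ be the largest subgraph of $\mathcal K-Z$, without isolated vertices, in which every vertex outside $P_k$ has degree at least $K$.

**Lemma 4.** *There are small constants $\kappa_1,\kappa_2>0$, depending only on $K$, with the following property. Put*

$$x_k=\kappa_1L_k^{-1/2},\qquad s_k=\kappa_2L_k^{-3/2}/\ln L_0.$$

*With high probability, for all $k$ and all $Z$ with $|Z|\le s_kN$, the graph $R_k(Z)$ misses at most $x_kN$ edges of $\mathcal K$. In particular it is nonempty.*

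*Proof.* Fix $k$ and drop it from the notation. Condition on the edges of the corona. Fix a set of at most $2sN$ *seed* half-edges that contains either both halves of a corona edge or neither.

The seeds are *lost* and are placed in a queue. We apply two rules, initially and after each step:

- When a piece first loses a half-edge, all its remaining half-edges are lost and queued.
- When a high vertex is left with fewer than $K$ half-edges, these are lost and queued.

A step takes one half-edge from the queue. If it is unpaired, its partner is revealed and is lost. If it is already paired, its partner is lost already or belongs to a pin, and nothing more happens. When the seeds are the halves of the edges of $Z$, the total number of steps bounds the number of edges missing from $R(Z)$.

During the first $xN$ steps at least $N/C$ high half-edges remain unpaired. By symmetry, any given half-edge is the revealed partner with probability at most $C/N$. A high vertex can fall in a step only if it has lost a half-edge before. There are at most $(2s+x)N\le3xN$ such vertices, so this has probability at most $Cx$. A piece $U$ can fall only in a step that starts from a high half-edge, and then with probability at most $C|U|/N$.

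Give each queued corona half-edge the weight $\mu$, and each queued high half-edge the weight $\mu\omega$, where

$$\omega=C_1\sqrt L,\qquad\mu=1/(KC_1L),\qquad C_1\ge1.$$

Let $\Phi$ be the total weight of the queue. The fall of a piece or of a high vertex adds at most $1$ to it, and initially $\Phi\le2sN$. Let $\Phi'$ be its value after the next step. Using (11) and $e^y-1\le2y$ on $[0,1]$, we obtain

$$\ln\mathbb E\,e^{\Phi'-\Phi}\le\begin{cases}-\mu+Cx\mu\omega&\text{for a corona half-edge},\\-\mu\omega+C\mu\sqrt L+Cx\mu\omega&\text{for a high half-edge}.\end{cases}$$

Choose $C_1$ large and then $\kappa_1$ small. Both bounds are then at most $-\mu/2$. Since $\Phi\ge0$, the process lasts $xN$ steps with probability at most $\exp(2sN-\mu xN/2)$.

Here $\mu x$ is a constant times $L^{-3/2}$. There are at most $\exp(Cs\ln(1/s)N)$ seed sets, so a union bound finishes the proof if $\kappa_2$ is small. ∎

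### B. Proof of part (a)

Take $B=q^{C_2}$ with a large integer constant $C_2$, and put $\Delta=\lceil\ln L_0\rceil$. If $C_2$ is large enough, then for all $q\ge2$ we have $B\ge\Delta^{18}$, and $\Delta$ exceeds any prescribed constant. Put

$$\ell_k=4x_k/s_k\le C\Delta L_k.$$

Suppose that some valid model with at most $q$ states has a packing with at most $L_0^{-2}N$ empty vertices. Let $Z_0$ consist of the core edges at empty vertices, the core edges at vertices of core degree above $\Delta$, and one edge from each cycle of $\mathcal K$ of length at most $\ell_0$. The Poisson tail bounds the second group by $L_0^{-2}N$, and the third has size $o(N)$. Thus

$$|Z_0|\le(\Delta+2)L_0^{-2}N\le s_0N/2.$$

*Making a pinned core.* Let $Z\supseteq Z_0$ satisfy $|Z|\le s_kN/2$. While the unpinned vertices of degree $K$ in $R_k(Z)$ have a component with more than $\ell_k$ vertices, add one edge of that component to $Z$. Each addition destroys the component and hence more than $\ell_k$ edges. By Lemma 4 there are at most $x_kN/\ell_k=s_kN/4$ additions.

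The components that remain are trees, because $Z_0$ meets all short cycles. So $(R_k(Z),P_k)$ is a nonempty pinned core, and $|Z|\le s_kN$.

*Absorbing a strike.* Consider a strike of size at most $\Lambda^{3j}|P_k|$ on this pinned core, where $k'=k+j\le2q$. Each piece of level $k$ is either absent from $R_k(Z)$ or contained in one cluster. Let $Y$ be the union of the absent pieces and the pieces in struck clusters. Then

$$|Y|\le2x_kN+\ell_k\Lambda^{3j}|P_k|\le C\Delta\Lambda^{3j}L_k^{-1/2}N.$$

By the construction of the pins, $Y$ contains at most $2|Y|/L_{k'}$ vertices of $P_{k'}$. Form $Z'$ by adding to $Z$ all core edges at these pins and at the vertices chosen by the strike. Since $L_k=B^jL_{k'}$, $\Lambda\le\Delta^2$ and $B\ge\Delta^{18}$,

$$|Z'|\le C\Delta\Lambda^{3j}B^{-j/2}L_{k'}^{-3/2}N\le s_{k'}N/2.\tag{12}$$

A new pin that appears in $R_{k'}(Z')$ lies outside $Y$, so it has degree $K$ in $R_k(Z)$. Hence every vertex outside $P_k$ has degree at least $K$ in the union $R_{k'}(Z')\cup R_k(Z)$. Maximality gives $R_{k'}(Z')\subseteq R_k(Z)$.

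Each struck cluster is absent from $R_{k'}(Z')$. Indeed, its chosen vertex is absent, and so are its new pins. Any other vertex of the cluster is absent as soon as one of its $K$ neighbors is.

By (12) we can now make a pinned core at level $k'$. It is a nonempty successor.

*Conclusion.* Start at level $0$ and apply Lemma 3 repeatedly, absorbing both of its strikes each time. An application removes at least $j$ states and advances $2j$ levels. There are at most $q$ states, so the level never exceeds $2q$. We eventually reach a nonempty pinned core on which no state occurs, which is absurd.

Every packing therefore has energy density above $L_0^{-2}\ge q^{-5C_2q}$. The high-probability events that we used do not depend on the model, so this holds for all valid models at once. ∎

### C. Proof of part (c)

An attack that empties the graph in $T$ steps also empties $\mathcal K$ in $T$ steps. Let $\rho=\gamma/(T^3\ln T)$, and fix a set $\Gamma$ of at most $\rho N$ core vertices before revealing the pairing. With high probability $\sum_vd_v^4\le CN$. By Hölder's inequality, $\Gamma$ then has at most $C\rho^{3/4}N$ half-edges. Queue them as generation $0$.

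In each step, take a queued half-edge of the lowest generation $i$. If it is unpaired, reveal and delete its partner. If this leaves a surviving vertex with $K-1$ half-edges, remove the vertex and queue those half-edges as generation $i+1$. Stop when no generation below $T$ remains.

This process removes exactly the vertices pruned in $T$ parallel steps, and at most one in each of its own steps. If $\Gamma$ succeeds, the process therefore lasts more than $\kappa N/T$ steps, where $\kappa$ is a small constant. During these steps, (10) shows that a vertex is removed with conditional probability at most $(1+C\kappa/T)/(K-1)$.

Give generation $i$ the weight $\mu_i=\kappa(T-i)/T^2$, and let $\Phi$ be the total weight of the queue. For small $\kappa$,

$$\ln\mathbb E\,e^{\Phi'-\Phi}\le-\mu_i+\frac{1+C\kappa/T}{K-1}\left(e^{(K-1)\mu_{i+1}}-1\right)\le-\frac{\kappa}{T^2}+\frac{C\kappa^2}{T^2}\le-\frac{\kappa}{2T^2}.$$

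So $\Gamma$ succeeds with probability at most

$$\exp\!\left(C\rho^{3/4}N/T-\kappa^2N/(2T^3)\right).$$

There are at most $\exp(\rho\ln(e/\rho)N)$ choices of $\Gamma$. The union bound tends to zero when $\gamma$ is small. ∎

## VI. Outlook

Near the Erdős–Rényi threshold, cycle-tree layers need exponentially fewer states than time steps. No other valid static pattern can save more than a further factor of order $\ln\ln(1/\varepsilon)$. The obstruction to exactness comes from the discontinuity of the transition. For $K\ge3$ the core is born with linear size and with corona clusters that are finite trees, whereas a valid model can only contain cores that have marginal cycles.

Our bounds concern ground-state energies. They do not bound the output of the decimation algorithms of Refs. [4,5], which prune the graph and solve the model again after each deletion, and so can finish below the ground-state energy of the model that guides them.

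Two questions remain open. One is whether the factor $\ln q$ in the exponent of part (a) can be removed. The other is whether a finite-state model can be exact at a fixed mean degree above the threshold, or on regular random graphs of a fixed degree. It would also be interesting to use the load model of Sec. IV A, alone or within layers, to guide decimation.
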